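# Differentially private scale testing with an unknown shape: the price of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Levine and Ramsay (2025) built private two-sample scale tests from transformed ranks, and asked for the best transformation given a class of distributions. We determine how well any private test can do over a Csörgő–Révész class. Such classes contain the log-concave, Student and Lomax laws. The benchmark is the sample size of the best $\epsilon$-differentially private test that knows both distributions. For fixed error probabilities, roughly balanced groups of total size $n$, and $1/n\le\epsilon\le1$, the smallest worst-case factor that a single test loses against this benchmark has order
$$\log\big(2+\min\{n\epsilon^{3/2},\,1/\epsilon\}\big).$$
A test whose transformation is computed from the sample spacings attains this order, and loses only a constant factor at every unimodal member of the class. It satisfies pure privacy, hides the group sizes and controls the type I error in finite samples. In contrast, every test that uses only ranks loses an unbounded factor over unimodal laws as $n\epsilon^2\to\infty$. The constants depend on the class and the error probabilities, and are not optimized.

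*Key words and phrases:* Differential privacy, scale testing, rank testing, adaptation, lower bounds.

## 1 Introduction

Differential privacy (Dwork et al., 2006) limits what a released statistic reveals about one record, and many classical tests now have private versions. Nonparametric examples include rank tests for location (Couch et al., 2019), Kolmogorov–Smirnov tests (Awan and Wang, 2022) and permutation tests (Kim and Schrab, 2023). For differences in scale, Levine and Ramsay (2025) proposed the rank-transformed percentile-modified Siegel–Tukey (RPST) tests. They observed that the transformation trades power against sensitivity, and left open its optimal choice for a class of distributions. We answer a sample-size version of this question, allowing all private tests to compete.

Earlier work treats the two difficulties, privacy and an unknown shape, separately. Canonne et al. (2019) found the private sample complexity of testing between two known distributions. McMillan et al. (2022) and Chen et al. (2026) gave optimal private procedures for known one-parameter families. Without privacy, asymptotic adaptation of rank scores goes back to Hájek (1962). In finite samples, Compton and Valiant (2025) nearly attain the known-shape rate of location estimation for centered mixtures of symmetric log-concave laws, and show that symmetry and unimodality alone do not suffice. Wang and Gao (2026) attain that rate up to constants over a class containing the symmetric log-concave laws, using gaps between dyadic quantiles. Our weights are also based on such gaps, and the related regression on sample quantiles appears in Parzen (1979). Cai et al. (2025) study a different private adaptation problem, that of unknown smoothness in density estimation.

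Privacy and an unknown shape turn out to interact. Among the $m$ most extreme observations, a statistic tailored to the shape has a sampling error of about $m^{1/2}$ observations. A histogram has an error of about $m^{2/3}$. Privacy imposes an error of $1/\epsilon$ on both. For $\epsilon^{-3/2}<m<\epsilon^{-2}$, knowing the shape therefore gives access to structure that a histogram misses. We show that the cost of not knowing the shape is, up to constants, one plus the number of dyadic values $m\le n$ in this range.

Our contributions are the following. The upper bounds assume the Csörgő–Révész condition and roughly balanced groups.

(i) We construct a purely private test with finite-sample level (Theorem 3.1). It loses at most a constant times the logarithm above, and only a constant for unimodal laws (Theorem 3.2). It needs neither symmetry nor bounds on the data.

(ii) We prove that no private test avoids the logarithm, even under approximate privacy with $\delta\le\epsilon/2$ (Theorem 3.3).

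(iii) We show that RPST tests with a fixed doubling transformation and a fixed positive percentile modification have a polynomially slower detection rate on exponential and Lomax families (Proposition 4.1). No rank test has bounded loss over unimodal laws (Theorem 4.2).

(iv) We extend the upper bounds to unknown, unequal locations and to paired data (Section 5).

## 2 Preliminaries

### 2.1 Problem of study

We observe independent samples $X_1,\dots,X_{n_1}\sim F$ (group 1) and $Y_1,\dots,Y_{n_2}\sim G$ (group 2), with $F$ and $G$ continuous. Put $n=n_1+n_2$ and $\lambda=n_1/n$. We test
$$H_0\colon F=G\qquad\text{vs.}\qquad H_1\colon G(x)=F(\theta x+\tau)\ \text{ for some }\theta>0,\ (\theta,\tau)\ne(1,0).\tag{2.1}$$
For $\theta\neq1$ the alternative is a change of scale about the unknown center $\tau/(1-\theta)$. Pure shifts are also allowed. Throughout, $\alpha\in(0,1/4]$ is fixed and $0<\epsilon\le1$.

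### 2.2 Rank tests

Let $Z_1\le\dots\le Z_n$ be the combined sample, with ties ordered by record index. Let $L_i=1$ if $Z_i$ belongs to group 1, and $L_i=0$ otherwise. A *rank test* is a possibly randomized function of $(L_1,\dots,L_n)$. For a set $A$ of ranks, write
$$S(A)=\sum_{i\in A}(L_i-\lambda),\qquad S_i=S(\{1,\dots,i\}).$$

An RPST test gives score zero to the $Q=\lfloor nq\rfloor$ central observations. The others receive scores $\psi(1),\dots,\psi(n-Q)$, increasing outwards. The test adds Laplace noise to the centered sum $U_1$ of the scores in group 1, and standardizes using a private estimate of the group sizes. It is a rank test for every $\psi$ and $q$.

### 2.3 Differential privacy

A record consists of a value and a group. Two datasets of size $n$ are adjacent if they differ in one record, so the group sizes are private. We identify a test with its rejection probability $\phi$. It is $(\epsilon,\delta)$-private if $\phi(\mathbf x)\le e^\epsilon\phi(\mathbf x')+\delta$ for all adjacent $\mathbf x,\mathbf x'$, and the same holds for $1-\phi$. It is $\epsilon$-private if $\delta=0$.

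The sensitivity of a statistic is its largest change between adjacent datasets. If $T$ has sensitivity at most one and $\Lambda$ is standard Laplace, then every test based on $T+\Lambda/\epsilon$ is $\epsilon$-private (Dwork et al., 2006).

When $\delta\le\epsilon/2$, adding the two privacy inequalities gives
$$|\phi(\mathbf x)-\phi(\mathbf x')|\le\frac{e^\epsilon-1+2\delta}{e^\epsilon+1}\le\epsilon.\tag{2.2}$$
By coupling, changing the law of $N$ independent observations from $P$ to $P'$ then changes $\mathbb E\phi$ by at most $\epsilon N\,\mathrm{TV}(P,P')$.

### 2.4 The oracle sample size

Let $N_\epsilon(F,G)$ be the least $N$ for which some $\epsilon$-private test on $N$ independent observations rejects with probability at most $\alpha$ under $F$ and at least $1-\alpha$ under $G$. This test may depend on $F$ and $G$.

Every $\epsilon$-private level-$\alpha$ test of (2.1) with power $1-\alpha$ at $(F,G)$ needs $n_2\ge N_\epsilon(F,G)$, because group 1 can be simulated from $F$.

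**Definition 2.1.** The *price* of a level-$\alpha$ test over a class $\mathcal F$ is the supremum of $n/N_\epsilon(F,G)$ over the alternatives (2.1) with $F\in\mathcal F$ at which its power is below $1-\alpha$.

## 3 A private spacing test

### 3.1 Definition

The test combines three statistics. The first compares the two empirical distribution functions, and the second compares the extreme tails in finer detail. The third weights the ranks by the sample spacings.

Let $a=4(C_0/\alpha)^{1/2}$, where $C_0\ge1$ is the absolute constant in Lemma A.1. Put
$$k=\big\lceil (1000a)^{3/2}\epsilon^{-1/2}\big\rceil,\qquad K=k^2,\qquad b(m)=\max\{K,\ K^{-1/3}m^{2/3}\}.$$
Thus $K$ has order $1/\epsilon$. The *depth* of $u\in[0,1]$ is $m(u)=n\min(u,1-u)$. Define
$$T_1=\tfrac12\max_{0\le i\le n}\big\{|S_i|-a\,b(m(i/n))\big\},\qquad T_2=\tfrac14\max_A\big\{|S(A)|-aK\big\}.$$
Here $A$ ranges over unions of at most $5k$ intervals of ranks, contained either in the lowest $8k^3$ ranks or in the highest $8k^3$ ranks.

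If $n<4K^2$, set $T_3=0$. Otherwise, let $\mathcal G$ consist of the ranks $2^lK^2$ and $n-2^lK^2$ for all integers $l\ge0$ with $2^lK^2\le n/4$. For $j\in\mathcal G$, put $m_j=m(j/n)$, and let $j'$ be the next element of $\mathcal G$ in the direction of $n/2$. The two innermost elements are thereby paired with each other. For $0\le r\le K$, define
$$V_r=\sup_{\ell\text{ affine}}\ \sum_{j\in\mathcal G}\ \min_{z,z',s}\left\{\frac{2s\,\ell(z)}{|z-z'|}-\frac{m_j\,\ell(z)^2}{|z-z'|^2}\right\},\tag{3.1}$$
where the minimum is over
$$z\in[Z_{j-r},Z_{j+r}],\qquad z'\in[Z_{j'-r},Z_{j'+r}],\qquad |s-S_j|\le2r.$$
If the two windows meet for some $j$, set $V_r=0$. Finally, let
$$T_3=\#\{0\le r<K\colon V_r>a^2\}.$$

**Definition 3.1.** Let $T=\max(T_1,T_2,T_3)$. The *private spacing test* rejects when $\epsilon T+\Lambda>\log(1/\alpha)$, with $\Lambda$ standard Laplace.

To interpret (3.1), take $r=0$ and optimize over multiples of $\ell$. This gives
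$$V_0=\sup_{\ell\ne0}\frac{\big(\sum_jw_jS_j\big)^2}{\sum_jm_jw_j^2},\qquad w_j=\frac{\ell(Z_j)}{|Z_j-Z_{j'}|}.\tag{3.2}$$
For $\ell(z)=\mu-z$, the sum $\sum_j w_jS_j$ is a statistic of Siegel–Tukey type. Its scores increase away from $\mu$, with a jump of size $|Z_j-\mu|/|Z_j-Z_{j'}|$ at rank $j$. They are constant on the central half of the ranks and on the $K^2$ most extreme ranks on each side.

The count $T_3$ is a lower bound on the number of records that must change before $V_0\le a^2$. Privatizing such a count follows Dwork and Lei (2009) and Asi and Duchi (2020). Each $V_r$ is a concave maximization in the two coefficients of $\ell$.

### 3.2 Theory

Our first result needs no assumption on the shape or the group sizes.

**Theorem 3.1.** *The statistic $T$ has sensitivity at most one, so the private spacing test is $\epsilon$-private. Its type I error is at most $\alpha$ for all group sizes and all continuous $F=G$.*

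The proof is in Appendix A.2. For power we use two conditions.

**Condition 1.** $F$ has a density $f$ that is positive and locally Lipschitz on the interval $\{0<F<1\}$, and $\min(F,1-F)\,|f'|\le\gamma f^2$ almost everywhere there.

This is the condition of Csörgő and Révész (1978). We write $\mathcal C_\gamma$ for the resulting class, which is invariant under changes of location and scale. Every log-concave law belongs to $\mathcal C_1$ (Dümbgen et al., 2017). Every Student law, Lomax law and finite normal mixture belongs to some $\mathcal C_\gamma$. The test does not use $\gamma$.

**Condition 2.** $n/4\le n_1\le3n/4$.

Write
$$\rho=\rho(n,\epsilon)=\log\big(2+\min\{n\epsilon^{3/2},1/\epsilon\}\big).$$

**Theorem 3.2.** *There is a constant $C=C(\alpha,\gamma)$ with the following property. Under Conditions 1 and 2, the private spacing test has power at least $1-\alpha$ at every alternative (2.1) with*
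$$n\ge C\rho\,N_\epsilon(F,G).$$
*If $f$ is also unimodal, then $n\ge C\,N_\epsilon(F,G)$ suffices.*

The proof is in Appendix A.3. For a unimodal member of $\mathcal C_\gamma$, knowing the shape, the center and the effect size therefore saves at most a constant factor. The next result shows that the logarithm is necessary over the whole class.

**Theorem 3.3.** *For every $\gamma>0$ there is a constant $C=C(\alpha,\gamma)$ with the following property. Let $n\epsilon\ge1$ and $\delta\le\epsilon/2$, and fix any group sizes. For every $(\epsilon,\delta)$-private level-$\alpha$ test, there are $F\in\mathcal C_\gamma$, symmetric about zero, and $G(x)=F(\theta x)$ such that*
$$N_\epsilon(F,G)\le Cn/\rho,$$
*while the test has power at most $2\alpha$ at $(F,G)$.*

The proof is in Appendix A.4. Under Condition 2 and $n\epsilon\ge1$, the two theorems show that the optimal price over $\mathcal C_\gamma$ has the following order.

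| Sample size | Optimal price |
|---|---|
| $\epsilon^{-1}\le n\le\epsilon^{-3/2}$ | $1$ |
| $\epsilon^{-3/2}\le n\le\epsilon^{-2}$ | $\log(2+n\epsilon^{3/2})$ |
| $n\ge\epsilon^{-2}$ | $\log(2+1/\epsilon)$ |

At $\epsilon=1$, the proof gives a bounded loss even against the non-private oracle. The logarithm is thus caused by privacy.

## 4 Comparison with rank tests

Levine and Ramsay (2025) include exponential and Lomax data in their simulations. For these laws, rescaling about the median moves an endpoint of the support. RPST tests with fixed tuning do not use this information.

**Proposition 4.1.** *Let $F$ be a uniform, exponential or Lomax law, shifted to have median zero. Let $G_n(x)=F(\theta_nx)$ with $\theta_n\to1$, and let $n_1=n_2$. Fix the privacy parameters, $q\in(0,1)$, and a strictly increasing $\psi$ with $\psi(0)=0$ and $\sup_{x\ge1}\psi(2x)/\psi(x)<\infty$. If $\sqrt n\,(\theta_n-1)\to0$, then the power of the RPST test tends to $\alpha$. The private spacing test has power at least $1-\alpha$ once $|\theta_n-1|\ge C/(n\epsilon)$, where $C=C(\alpha,F)$.*

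All five transformations in their simulations satisfy this doubling condition. One might hope to close the gap by letting $\psi$ and $q$ depend on $n$ and $\epsilon$, or by combining several RPST tests. The next result shows that no such scheme has bounded price.

**Theorem 4.2.** *There is $C=C(\alpha)$ such that the following holds when $n\epsilon^2\ge C$. For any group sizes and any rank test, private or not, there are a symmetric unimodal $F\in\mathcal C_2$ and $G(x)=F(\theta x)$ with*
$$N_\epsilon(F,G)\le\frac{Cn}{\log\log(n\epsilon^2)},$$
*at which the power exceeds the size by at most $\alpha$.*

Both proofs are in Appendix B. The unimodal guarantee of Theorem 3.2 therefore needs information beyond the ranks. We do not claim that the order in Theorem 4.2 is sharp.

## 5 Extensions to unequal locations and paired data

When the groups may have different locations, the null hypothesis becomes $H_0^*\colon G=F(\cdot-c)$ for some $c$. Let $T^*$ be the infimum of $T$ over all translations of the values in group 2, and put
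$$N^*_\epsilon(F,G)=\sup_cN_\epsilon\big(F,G(\cdot-c)\big).$$

**Theorem 5.1.** *The test of Definition 3.1 with $T^*$ in place of $T$ is $\epsilon$-private, and has level $\alpha$ under $H_0^*$ for every continuous $F$. Theorem 3.2 holds for it with $N_\epsilon^*$ in place of $N_\epsilon$. Every $\epsilon$-private level-$\alpha$ test of $H_0^*$ with power $1-\alpha$ at $(F,G)$ needs $n_2\ge N_\epsilon^*(F,G)$.*

Now consider $n$ pairs, with $n$ even, whose differences are independent with a continuous law $P$. The null hypothesis of the signed-rank test is that $P$ is symmetric about zero. We apply the private spacing test with the negatives of the first $n/2$ differences as group 1 and the remaining differences as group 2.

**Theorem 5.2.** *This test is $\epsilon$-private and has level $\alpha$. Let $P$ be a shift of a symmetric unimodal law in $\mathcal C_\gamma$. If some $\epsilon$-private level-$\alpha$ test of symmetry has power $1-\alpha$ at $P$ with $N$ pairs, then this test has power at least $1-\alpha$ at $P$ whenever $n\ge C(\alpha,\gamma)N$.*

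Both proofs are in Appendix C.

## 6 Conclusion

We have found the order of the price of an unknown shape in private scale testing over Csörgő–Révész classes. A transformation computed from the spacings attains it, and has bounded price on the unimodal members, which ranks alone cannot achieve. Our constants are large and we report no simulations, so we do not claim an improvement over RPST tests at moderate sample sizes. Finding practical constants, and the sharp dependence on $\alpha$ and $\gamma$, remains open.

## Appendix A Proofs

Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\alpha$ and $\gamma$. The classical results that we use are stated in Appendix D.

### A.1 An empirical process lemma

For $n'\le n$ independent uniform points on $(0,1)$, let $e(A)$ be the number of points in $A$ minus $n'|A|$. Put $e(u)=e((0,u])$. Fix a subspace $W\subset\mathbb R^{\mathcal G}$ of dimension at most two, and define
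$$M_1=\sup_u\frac{|e(u)|}{b(m(u))},\qquad M_2=\sup_A\frac{|e(A)|}{K},$$
$$M_3=\sup_{w\in W\setminus\{0\}}\frac{|\sum_jw_je(j/n)|}{(\sum_jm_jw_j^2)^{1/2}},\qquad M_4=\Big(\sum_j\frac{\omega_j^2}{m_j}\Big)^{1/2}.$$
Here $A\subset[0,1]$ ranges over unions of at most $5k$ intervals contained in $[0,8k^3/n]$ or in $[1-8k^3/n,1]$, and
$$\omega_j=\sup\{|e(u)-e(j/n)|\colon|nu-j|\le m_j^{2/3}\}.$$
If $n<4K^2$, set $M_3=M_4=0$.

**Lemma A.1.** *There is an absolute constant $C_0\ge1$ such that $\mathbb EM_i^2\le C_0$ for $i=1,\dots,4$.*

*Proof.* Fix an interval $I$, and let $A$ range over unions of at most $h$ subintervals of $I$. Then
$$\mathbb E\sup_Ae(A)^2\le Chn|I|.\tag{A.1}$$
To see this, condition on the number $N$ of points in $I$, apply Theorem D.1 inside $I$, and use $\operatorname{Var}N\le\mathbb EN\le n|I|$.

For $M_1$, the range $m(u)\le K^2$ contributes at most a constant to the second moment, by (A.1). For $l\ge1$, the range $2^{l-1}K^2<m(u)\le2^lK^2$ contributes at most $C2^{l}2^{-4l/3}$. These bounds are summable. Also by (A.1), $\mathbb EM_2^2\le Ck^4/K^2=C$ and $\mathbb EM_4^2\le C\sum_jm_j^{-1/3}$, which is bounded.

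For $M_3$, the covariance of $e(j/n)$ and $e(l/n)$ lies in $[0,\min(m_j,m_l)]$. The depths are dyadic and each occurs twice, so
$$\sum_{l\in\mathcal G}\frac{\min(m_j,m_l)}{\sqrt{m_jm_l}}\le12.$$
Hence $\operatorname{Var}\sum_jw_je(j/n)\le12\sum_jm_jw_j^2$. Summing over a basis of $W$ that is orthonormal for $\sum_j m_jw_j^2$ gives $\mathbb EM_3^2\le24$. ∎

### A.2 The privacy and level of the test

*Proof of Theorem 3.1.* Let $\mathbf x,\mathbf x'$ be adjacent. Their first $i$ records share at least $i-1$ records, and $\lambda$ changes by at most $1/n$. Thus $S_i$ changes by at most 2, and $T_1$ by at most 1.

For $T_2$, take an admissible set $A$ for $\mathbf x$. Replace each of its intervals by the smallest interval of ranks in $\mathbf x'$ containing the same unchanged records. Ranks move by at most one, so removing at most one outermost rank gives an admissible set $A'$. The records in $A$ and $A'$ differ in at most three elements: the old record, the new record and the removed one. The change in $\lambda$ contributes at most 1 more. Thus $\max_A|S(A)|$ changes by at most 4.

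For $T_3$, the order statistics interlace: $Z_{i-1}(\mathbf x)\le Z_i(\mathbf x')\le Z_{i+1}(\mathbf x)$. The ranges of $z,z',s$ for $V_r(\mathbf x')$ are therefore contained in those for $V_{r+1}(\mathbf x)$. Since every $V_r$ is nonnegative, $V_r(\mathbf x')\ge V_{r+1}(\mathbf x)$, including when windows meet. So $T_3(\mathbf x')\ge T_3(\mathbf x)-1$, and $T$ has sensitivity at most one.

Under $H_0$, condition on $Z_1,\dots,Z_n$. The ranks of group 1 are a sample without replacement from $\{1,\dots,n\}$. Since $V_r\le V_0$, the event $T>0$ requires one of
$$\max_i\frac{S_i^2}{b(m(i/n))^2},\qquad\max_A\frac{S(A)^2}{K^2},\qquad V_0$$
to exceed $a^2$. Each is a convex function of $(L_i)$. By Theorem D.2, its mean does not decrease when the ranks are sampled with replacement, say as $\lceil nU_l\rceil$ for independent uniform $U_l$.

In that case $S_i=e(i/n)$, and the three quantities are at most $M_1^2$, $M_2^2$ and $M_3^2$, with $W$ the space of weights in (3.2). Hence $\mathbb P(T>0)\le3C_0/a^2\le\alpha/2$. Finally, $\mathbb P(\Lambda>\log(1/\alpha))=\alpha/2$. ∎

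### A.3 The power of the test

Assume Conditions 1 and 2. Let $e_1$ and $e_2$ be the processes of Section A.1 for the uniform samples $F(X_i)$ and $G(Y_i)$. For $j\in\mathcal G$, let $x_j=F^{-1}(j/n)$, and let $I_j$ be the interval with endpoints $x_j$ and $x_{j'}$. Take
$$W=\big\{(\ell(x_j)/|I_j|)_{j\in\mathcal G}\colon\ell\text{ affine}\big\}.$$
Let $\Omega$ be the event that each uniform sample consists of distinct points of $(0,1)$ and satisfies $M_1,\dots,M_4\le a$. By Lemma A.1,
$$\mathbb P(\Omega)\ge1-8C_0/a^2=1-\alpha/2.$$
As an event about the uniform samples, $\Omega$ does not depend on $(\theta,\tau)$.

**Lemma A.2.** *Let $\bar\rho=1$ if $f$ is unimodal, and $\bar\rho=\rho$ otherwise. If $T<K$ at some outcome in $\Omega$, then $N_\epsilon(F,G)\gtrsim n/\bar\rho$.*

*Proof of Theorem 3.2.* For large $C$, Lemma A.2 gives $T\ge K$ on $\Omega$. Since $\epsilon K\ge2\log(1/\alpha)$, the test then accepts with probability at most $\alpha/2$. ∎

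*Proof of Lemma A.2.* Fix such an outcome. We show that $F$ and $G$ are close in total variation in the tails, and close in $\chi^2$ elsewhere.

Write $\Delta=F-G$, $m_F(x)=m(F(x))$ and $d(x)=x-\theta x-\tau$. Then $G(x)=F(x-d(x))$, and $G$ has density $g(x)=\theta f(x-d(x))$. Let $R(x)$ be the number of observations at most $x$, and put $\nu=n_1n_2/n\ge3n/16$. We have
$$\begin{aligned}R(x)&=nF(x)-n_2\Delta(x)+e_1(F(x))+e_2(G(x)),\\ S_{R(x)}&=\nu\Delta(x)+(1-\lambda)e_1(F(x))-\lambda e_2(G(x)).\end{aligned}\tag{A.2}$$
The function $b$ is nondecreasing and $(1/K)$-Lipschitz, and $b(cm)\le c\,b(m)$ for $c\ge1$. Because $K\ge(1000a)^3$,
$$58a\,b(m)\le m/20\quad(m\ge k^3),\qquad 58a\,b(m)\le m^{2/3}/16\quad(m\ge K^2).\tag{A.3}$$

**Step 1: the distribution functions are close.** Since $T_1<K$, we have $|S_i|\le3a\,b(m(i/n))$. Fix $x$, and put $y=n|\Delta(x)|$ and $\beta=b(m_F(x))$. On $\Omega$,
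$$|e_1(F(x))|\le a\beta,\qquad|e_2(G(x))|\le a(\beta+y/K).$$
The first line of (A.2) gives $|R(x)-nF(x)|\le y+2a\beta$. Therefore $b(m(R(x)/n))\le2\beta+y/K$. The second line now gives $3y/16\le7a\beta+4ay/K$, so $y\le56a\beta$. Thus, for all real $x$,
$$\max\big\{n|\Delta(x)|,\ |R(x)-nF(x)|\big\}\le58a\,b(m_F(x)).\tag{A.4}$$

**Step 2: estimates on a cell.** Call $I=[x,x']$ a *cell of depth* $m\ge k^3$ if $n(F(x')-F(x))\ge m$ and $m\le m_F\le4m$ on $I$. Its $F$-mass is at most $8m/n$. Let $I^+$ consist of the points $z$ for which $F(z)$ is within $m/(4n)$ of $[F(x),F(x')]$. Put
$$\eta=\frac{|d(x)|+|d(x')|}{|I|}.$$
We claim that, for $z\in I^+$,
$$n\Delta(z)\asymp\frac{m\,d(z)}{|I|},\qquad |1-\theta|+\Big|\frac{g(z)}{f(z)}-1\Big|\lesssim\eta\lesssim\frac{b(m)}m,\tag{A.5}$$
where the two sides of the first relation have the same sign.

Condition 1 implies
$$|\log f(z)-\log f(z')|\le\gamma n|F(z)-F(z')|/m'\tag{A.6}$$
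whenever $m_F\ge m'>0$ between $z$ and $z'$. Consider the larger interval on which $F$ is within $m/(2n)$ of $[F(x),F(x')]$. There $m_F\ge m/2$, so (A.6) gives $f\asymp m/(n|I|)$.

For $z\in I^+$, (A.3) and (A.4) give $n|\Delta(z)|\le m/4$. Hence both $z$ and $z-d(z)$ lie in the larger interval. Integrating $f$ between them proves the first relation in (A.5). At $z=x,x'$, this relation and (A.4) give $\eta\lesssim b(m)/m\le1$.

Since $d$ is affine with slope $1-\theta$, we have $|1-\theta|\le\eta$, and $|d|\lesssim\eta|I|$ on $I^+$. Then (A.6) gives $|\log f(z-d(z))-\log f(z)|\lesssim\eta$. This proves (A.5).

**Step 3: the extreme tails.** We show that
$$n\int_{\{m_F\le2k^3\}}|f-g|\lesssim K.\tag{A.7}$$
Cut the line at the median of $F$ and at those of its quantiles of depth $i^3$, $1\le i\le2k$, that exist. This makes at most $4k+1$ cuts. Let $\bar f$ be zero on the two unbounded pieces, and the average of $f$ on each other piece.

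The unbounded pieces have mass at most $1/n$ each. A piece with depths between $i^3$ and $(i+1)^3$ has mass at most $7i^2/n$, and $\log f$ varies on it by at most $7\gamma/i$. Summing over $i$,
$$n\int_{\{m_F\le8k^3\}}|f-\bar f|\lesssim k^2=K.$$
Construct $\bar g$ from $G\in\mathcal C_\gamma$ in the same way.

Let $B=\{F\le\min(1/2,2k^3/n)\}$. By (A.3) and (A.4), each of $nF$, $nG$ and $R$ is at most $8k^3$ on $B$. The sets $B_+=B\cap\{\bar f>\bar g\}$ and $B_-=B\setminus B_+$ are unions of at most $4k+2\le5k$ intervals. Taking increments in (A.2), and using $T_2<K$ and $M_2\le a$, we get
$$\nu\Big|\int_{B_\pm}(f-g)\Big|\le(2a+4)K.$$
Moreover,
$$\int_B|f-g|\le\Big|\int_{B_+}(f-g)\Big|+\Big|\int_{B_-}(f-g)\Big|+2\int_B\big(|f-\bar f|+|g-\bar g|\big).$$
The right tail is handled in the same way, and (A.7) follows.

**Step 4: the intermediate tails.** Let $B_1=\{m_F\le2K^2\}$. We show that
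$$n\int_{B_1}|f-g|\lesssim K\bar\rho.\tag{A.8}$$
If $n<4k^3$, then (A.7) covers the whole line. Otherwise, the quantiles of depths $2^lk^3\le n/4$ divide $\{m_F\ge k^3\}$ into cells, at most two of each depth.

The cells that meet $B_1$ have depth at most $\min(2K^2,n/4)$. Their number is therefore at most $2+2\log_2\min(2k,n/k^3)\lesssim\rho$. By (A.5), each contributes $O(m\eta)=O(K)$ to (A.8). This proves the general case.

Suppose now that $f$ is unimodal with mode $x_*$. The deepest of these cells has depth of order $\min(n,K^2)$, so (A.5) gives
$$|1-\theta|\lesssim K/\min(n,K^2).$$
On the interval $\{d>0\}$, the function $f(x)-f(\theta x+\tau)$ is nonnegative for $x<x_*$. It is nonincreasing while $\theta x+\tau<x_*<x$, and nonpositive afterwards. It therefore changes sign at most once. The same holds on $\{d<0\}$.

So $B_1$ splits into boundedly many intervals $J$ on which $\theta f-g$ has constant sign almost everywhere. On each,
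$$\int_J|f-g|\le\Big|\int_J(f-g)\Big|+2|1-\theta|\int_Jf.$$
The first term is $O(K/n)$ by (A.4). So is the second, since $n\int_{B_1}f\le\min(n,4K^2)$. This proves (A.8).

**Step 5: the remaining quantiles.** Suppose that $n\ge4K^2$. Each $I_j$ is a cell of depth $m_j$; let $\eta_j$ be its value of $\eta$. Put
$$v_j=d(x_j)/|I_j|,\qquad\mathcal E=\sum_jm_jv_j^2,$$
and note that $v\in W$. Applying (A.5) to both $I_j$ and $I_{j'}$ at $x_{j'}$ gives $\eta_j\lesssim|v_j|+|v_{j'}|$. Hence
$$\sum_jm_j\eta_j^2\lesssim\mathcal E.\tag{A.9}$$
We prove that $\mathcal E\lesssim1$. Since $T_3<K$, there is an $r<K$ with $V_r\le a^2$. Consider any $z,z',s$ allowed in the $j$th minimum in (3.1).

Define $x^\pm$ by $nF(x^\pm)=j\pm m_j^{2/3}/2$. By (A.3) and (A.4), $R(x^-)<j-K$ and $R(x^+)>j+K$. Every point $z$ of the $j$th window therefore satisfies
$$|nF(z)-j|\le m_j^{2/3}/2,\qquad|nG(z)-j|\le m_j^{2/3}.\tag{A.10}$$
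The same holds for $z'$ and $j'$. The two windows are thus disjoint and lie in $I_j^+$, where $f\asymp m_j/(n|I_j|)$. It follows that
$$|z-z'|\gtrsim|I_j|,\qquad|z-x_j|+|z'-x_{j'}|\lesssim|I_j|\,m_j^{-1/3},$$
and consequently
$$\frac{d(z)}{|z-z'|}=v_j+O(\eta_jm_j^{-1/3}).\tag{A.11}$$

Next, $|s|\lesssim m_j^{2/3}$ because $T_1<K$. Values within each sample are distinct, so $R(Z_j)\in\{j,j+1\}$. By (A.5) and (A.10),
$$n|\Delta(Z_j)-\Delta(x_j)|\lesssim m_j^{2/3}\eta_j\lesssim m_j^{1/3}.$$
Evaluating (A.2) at $Z_j$ now gives
$$s=\nu\Delta(x_j)+\zeta_j+O(K+m_j^{1/3}+\bar\omega_j).\tag{A.12}$$
Here $\zeta_j=(1-\lambda)e_1(j/n)-\lambda e_2(j/n)$, and $\bar\omega_j$ is the sum of the $\omega_j$ of the two samples.

Take $\ell=td$ in (3.1), with $t>0$. By (A.5), $\nu\Delta(x_j)v_j\gtrsim m_jv_j^2$. By (A.11) and (A.12), the $j$th minimum is at least
$$c\,t\,m_jv_j^2+2tv_j\zeta_j-Ct\,\eta_j(K+m_j^{1/3}+\bar\omega_j)-Ct^2m_j\eta_j^2.$$
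The bound $M_3\le a$ gives $|\sum_jv_j\zeta_j|\le a\sqrt{\mathcal E}$. The bound $M_4\le a$ and the geometric growth of $m_j\ge K^2$ give
$$\sum_j\frac{(K+m_j^{1/3}+\bar\omega_j)^2}{m_j}\lesssim1.$$
Summing over $j$, and using Cauchy–Schwarz and (A.9), we obtain
$$a^2\ge V_r\ge ct\,\mathcal E-C't\sqrt{\mathcal E}-C't^2\mathcal E.$$
The choice $t=c/(2C')$ shows that $\mathcal E\lesssim1$. By (A.5) and (A.9),
$$\int_{\{m_F\ge K^2\}}\frac{(g-f)^2}{f}\lesssim\frac1n.\tag{A.13}$$

**Step 6: the oracle.** As in Canonne et al. (2019), we pass through an intermediate law $G'$. If $n<4K^2$, take $G'=F$, and note that $B_1=\mathbb R$.

Otherwise, let $B_0=\{m_F<K^2\}$. Give $G'$ the density $g$ outside $B_0$, and on $B_0$ the multiple of $f$ that has the same mass as $g$. The $F$-mass of $B_0$ is $2K^2/n$, and its $G$-mass differs from this by $O(K/n)$. So $B_0$ contributes $O(1/n)$ to $\chi^2(G',F)$.

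In both cases, (A.8) and (A.13) give
$$\chi^2(G',F)\lesssim1/n,\qquad\mathrm{TV}(G,G')\lesssim\bar\rho/(n\epsilon).$$
For $N=N_\epsilon(F,G)$, Pinsker's inequality and (2.2) yield
$$\tfrac12\le1-2\alpha\le\sqrt{N\chi^2(G',F)/2}+\epsilon N\,\mathrm{TV}(G,G')\lesssim\sqrt{N/n}+N\bar\rho/n.$$
Since $\bar\rho\ge\log2$, this implies $N\gtrsim n/\bar\rho$. ∎

When $\epsilon=1$, the bounds on $G'$ show that the squared Hellinger distance between $F$ and $G$ is $O(1/n)$. A non-private test then also needs at least a constant times $n$ observations, as claimed after Theorem 3.3.

### A.4 The lower bound

We need an upper bound on the oracle sample size, and a bound on what a private test can extract from a perturbation of unknown sign. The second is in the spirit of the couplings of Acharya et al. (2018).

**Lemma A.3.** *Suppose that $|w|\le1$, that $\mathbb Ew^2\le v$ under both $F$ and $G$, and that $|\mathbb E_Fw-\mathbb E_Gw|\ge\kappa>0$. Then $N_\epsilon(F,G)\lesssim v/\kappa^2+1/(\epsilon\kappa)$.*

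*Proof.* The sum of $w$ over $N$ observations, plus $2\Lambda/\epsilon$, is $\epsilon$-private. Its variance is at most $Nv+8/\epsilon^2$, and its two means differ by at least $N\kappa$. Threshold at their midpoint and apply Chebyshev's inequality. ∎

**Lemma A.4.** *Let $P=\bigotimes_{l=1}^rP_l$ and $P^\pm=\bigotimes_{l=1}^r(1\pm h_l)P_l$, where $|h_l|\le\eta\le1$ and $\int h_l\,dP_l=0$. If changing one coordinate changes $\phi$ by at most $\epsilon$, then*
$$\big|\tfrac12(\mathbb E_{P^+}\phi+\mathbb E_{P^-}\phi)-\mathbb E_P\phi\big|\le\epsilon r^{3/2}\eta^2.$$

*Proof.* If $r\eta^2>1$, coordinatewise coupling gives the bound $\epsilon r\eta\le\epsilon r^{3/2}\eta^2$.

Otherwise, expand the density of $(P^++P^-)/2$ with respect to $P$ as $\sum_{|A|\text{ even}}\prod_{l\in A}h_l$. The terms are orthogonal, so its variance is at most $\cosh(r\eta^2)-1\le r^2\eta^4$. The Efron–Stein inequality gives $\operatorname{Var}_P\phi\le r\epsilon^2$. The difference in the lemma is the covariance of $\phi$ with this density, and Cauchy–Schwarz finishes the proof. ∎

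*Proof of Theorem 3.3.* Put $t=\alpha/(2n\epsilon)\le1$, $D=nt$ and $\theta=e^t$. Let $F_0$ be uniform on $(-1,1)$, and let $G_0(x)=F_0(\theta x)$. Since $\mathrm{TV}(F_0,G_0)\le t$, the power at $(F_0,G_0)$ is at most
$$\alpha+\epsilon nt=3\alpha/2.\tag{A.14}$$
Lemma A.3 with $w=1\{|x|>e^{-t}\}$ gives $N_\epsilon(F_0,G_0)\lesssim n$. This proves the theorem when $\rho$ is below any given constant. We may therefore assume that $\rho$ is large in terms of $\alpha$ and $\gamma$. In particular, $D\ge1$.

**The alternatives.** Let $\mathcal I$ be the set of integers $i$ with
$$\sqrt D\le i\le\min\{D,1/(8t)\}.$$
The ratio of these endpoints is $\min\{\sqrt D,n/(8D^{3/2})\}$, and $D=\alpha/(2\epsilon)$. Hence
$$\sum_{i\in\mathcal I}\frac1i\gtrsim\rho.\tag{A.15}$$
The blocks $J_i=[2it,(2i+2)t)$, $i\in\mathcal I$, are disjoint and lie in $[2t,1/2]$. Let $h_i(y)=\sin(2\pi y/t)$ on the first half of $J_i$, and zero elsewhere. For signs $\xi_i=\pm1$ and a constant $0<c_0\le1/6$, define the density
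$$p_\xi(y)=e^{-y}+\sum_{i\in\mathcal I}\frac{c_0\xi_i}{i}h_i(y),\qquad y>0.$$
Let $F_\xi$ be the symmetric law under which $-\log|X|$ has density $p_\xi$, and put $G_\xi(x)=F_\xi(\theta x)$. Under $G_\xi$, the variable $-\log|Y|$ has density $p_\xi(y-t)$. Its $i$th perturbation thus lies in the second half of $J_i$. Removing all perturbations gives $(F_0,G_0)$.

The density of $F_\xi$ is $f(x)=e^yp_\xi(y)/2$, where $y=-\log|x|$. It is Lipschitz on $(-1,1)$, is at least $1/4$ there, and equals $1/2$ away from the perturbations. On the $i$th perturbation,
$$|f'|\le\frac{Cc_0}{it},\qquad\min(F_\xi,1-F_\xi)\le3it,$$
with $C$ absolute. So $F_\xi\in\mathcal C_\gamma$ once $c_0=c_0(\gamma)$ is small enough.

**The oracle succeeds.** Take $w=\sum_i\xi_ih_i(y)$. The perturbations of $G_\xi$ vanish on the support of $w$, and $\int h_i^2=t/2$. By (A.15), for large $\rho$,
$$\mathbb E_{F_\xi}w-\mathbb E_{G_\xi}w=\frac{c_0t}2\sum_{i\in\mathcal I}\frac1i-(e^t-1)\int w(y)e^{-y}\,dy\gtrsim t\rho.$$
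The support of $w$ has length at most $tD$, so both second moments are at most $2tD$. Lemma A.3 gives, for every $\xi$,
$$N_\epsilon(F_\xi,G_\xi)\lesssim\frac{D}{t\rho^2}+\frac1{\epsilon t\rho}\lesssim\frac n\rho.$$

**The test fails.** Draw the $\xi_i$ independently and uniformly. Condition on the sign of each observation and on which block, if any, contains its value of $y$. This information has the same law under $(F_0,G_0)$ and under every $(F_\xi,G_\xi)$. Given it, different blocks are independent, both under $(F_0,G_0)$ and under the mixture. Observations outside the blocks have the same conditional law in both models.

Let $r_i$ be the number of observations in $J_i$. Given $\xi_i$, each has conditional density $1+\xi_ih$ relative to the unperturbed model. Here $h$ depends on the group, has mean zero, and satisfies $|h|\le2c_0/i$. Replace the blocks one at a time. By (2.2) and Lemma A.4, the average power differs from the power at $(F_0,G_0)$ by at most
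$$\epsilon\sum_{i\in\mathcal I}\frac{4c_0^2}{i^2}\,\mathbb Er_i^{3/2}.$$
The count $r_i$ is a sum of independent indicators with mean at most $2D$. Thus $\mathbb Er_i^2\le6D^2$ and $\mathbb Er_i^{3/2}\le4D^{3/2}$. Also, $\sum_{i\ge\sqrt D}i^{-2}\le2/\sqrt D$. The difference is therefore at most
$$32c_0^2\epsilon D=16c_0^2\alpha\le\alpha/2.$$
By (A.14), the power is at most $2\alpha$ for some $\xi$. ∎

## Appendix B Proofs concerning rank tests

*Proof of Proposition 4.1.* In this proof, constants may depend on $F$, $\psi$ and $q$. There are $Q$ zero scores, and at least $(n-Q)/2$ scores of order $\psi(n-Q)$. The null standard deviation $\sigma$ of $U_1$ therefore satisfies $\sigma\gtrsim\sqrt n\,\psi(n-Q)$. By Theorem D.3, $U_1/\sigma$ is asymptotically standard normal under $H_0$.

For the stated laws, direct integration gives $\mathrm{TV}(F,G_n)\lesssim|\theta_n-1|$. We can thus couple the null and alternative samples so that $o(\sqrt n)$ records differ on average. The sensitivity of $U_1$ is at most $2\psi(n-Q)$ (Levine and Ramsay, 2025), so $U_1/\sigma$ has the same limit under the alternative. The privacy noise is $o_P(\sigma)$, and the estimated standard deviation is $\sigma(1+o_P(1))$. Hence the power tends to $\alpha$.

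The left endpoints of the two supports differ by order $|\theta_n-1|$, and $f$ is bounded below near its left endpoint. The interval between them has probability zero under one law, and of order $|\theta_n-1|$ under the other. Lemma A.3 gives $N_\epsilon(F,G_n)\le C(\alpha,F)/(\epsilon|\theta_n-1|)$. Now apply the unimodal case of Theorem 3.2. ∎

*Proof of Theorem 4.2.* Put $J=\lfloor\log_{16}(n\epsilon^2)\rfloor$ and $z=\sqrt{(\log J)/8}$. For $p\in\{4,4^2,\dots,4^J\}$, let $F_p$ have the symmetric unimodal density
$$f_p(x)=\frac{p}{2(p+1)}\min\{1,|x|^{-p-1}\}.$$
The ratio $\min(F_p,1-F_p)|f_p'|/f_p^2$ is zero for $|x|<1$ and $(p+1)/p$ for $|x|>1$. So $F_p\in\mathcal C_2$. Put $t_p=z/\sqrt{np}$ and $G_p(x)=F_p(e^{-t_p}x)$. For large $n\epsilon^2$ we have $pz^2\le n\epsilon^2$, and hence $pt_p\le1$.

The set $\{|x|>1\}$ has probability at most $2/p$ under both laws, and the two probabilities differ by at least $t_p/4$. By Lemma A.3,
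$$N_\epsilon(F_p,G_p)\lesssim\frac{n}{z^2}+\frac{\sqrt{np}}{\epsilon z}\lesssim\frac n{z^2}\lesssim\frac{n}{\log\log(n\epsilon^2)}.$$

Applying $F_p$ to every observation preserves the ranks. It makes group 1 uniform, and gives group 2 a density $1+h_p$ on $(0,1)$ with values in $[e^{-t_p},e^{pt_p}]$. Since $\int h_p=0$, we have $\|h_p\|_\infty\le2pt_p$ and $\|h_p\|_1\le2t_p$. For $p=4^j\le p'=4^l$, it follows that
$$n\int h_ph_{p'}\le4npt_pt_{p'}=4z^2\,2^{-|j-l|}.$$
The uniform mixture of these $J$ transformed alternatives therefore has $\chi^2$ divergence from the uniform null at most
$$\frac1{J^2}\sum_{j,l}\Big(e^{4z^22^{-|j-l|}}-1\Big)\le\frac{3(e^{4z^2}-1)}{J}\le\frac3{\sqrt J},$$
where the first inequality uses convexity of the exponential. For large $J$ the total variation distance is at most $\alpha$. So for some $p$, the power exceeds the size by at most $\alpha$. ∎

## Appendix C Proofs concerning the extensions

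*Proof of Theorem 5.1.* Translating group 2 by a fixed amount preserves adjacency. So $T^*$ is an infimum of nonnegative statistics of sensitivity at most one, and has sensitivity at most one. Under $H_0^*$, one translation makes the two laws equal. Then $T^*$ is at most the corresponding $T$, and the level follows from Theorem 3.1.

For power, the sample $Y_i+c$ has law $G(\cdot-c)$, which is again an affine image of $F$. It gives the same uniform variables $G(Y_i)$. The single event $\Omega$ therefore serves for every $c$. Under the stated bound on $n$, Lemma A.2 gives $T^*\ge K$ on $\Omega$, and we conclude as for Theorem 3.2.

For the last claim, fix $c$ and take observations from either $F$ or $G(\cdot-c)$. Subtract $c$, use the results as group 2, and simulate group 1 from $F$. The first case satisfies $H_0^*$, and the second gives $(F,G)$. Hence $n_2\ge N_\epsilon(F,G(\cdot-c))$ for every $c$. ∎

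*Proof of Theorem 5.2.* Let $P^-$ be the reflection of $P$ about zero. The two groups have laws $P^-$ and $P$, which agree under the null hypothesis. Privacy and level follow from Theorem 3.1. Under the stated alternative, $P$ is a shift of $P^-$. By Theorem 3.2, it suffices to show that $N_\epsilon(P^-,P)\le N$.

Given $N$ observations from $P^-$ or $P$, replace each one independently, with probability $1/2$, by a fresh draw from $P$. Then apply the given test of symmetry. This procedure is $\epsilon$-private. The modified observations have the symmetric law $(P^-+P)/2$ in the first case, and law $P$ in the second. Both error probabilities are therefore at most $\alpha$. ∎

## Appendix D Auxiliary results

**Theorem D.1** (Devroye and Lugosi, 2001, Chapters 2–4). *Let $P_N$ be the empirical measure of $N$ independent draws from a law $P$ on $\mathbb R$. If $A$ ranges over unions of at most $h$ intervals, then $\mathbb E\sup_A|P_N(A)-P(A)|^2\le Ch/N$ for an absolute constant $C$.*

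This combines the chaining bound $C\sqrt{h/N}$ on the mean of the supremum, for a class of VC dimension $2h$, with the Efron–Stein bound $1/N$ on its variance.

**Theorem D.2** (Hoeffding, 1963; van der Vaart and Wellner, 1996, Appendix A.1). *Let $\Sigma$ and $\Sigma'$ be the sums of samples of equal size from a finite population of vectors, drawn without and with replacement, respectively. Then $\mathbb E\Phi(\Sigma)\le\mathbb E\Phi(\Sigma')$ for every convex $\Phi$.*

**Theorem D.3** (a special case of Wald and Wolfowitz, 1944). *Consider populations of $n$ scores, not all equal, whose range is at most a fixed multiple of their standard deviation. The standardized sum of $n/2$ scores drawn without replacement converges in distribution to $\mathcal N(0,1)$.*
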